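# The Gap Between Quadratic and Convex Functions in Composite First-Order Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how much easier a structured problem becomes when its convex functions are quadratic. The problems considered link, by known linear relations, unknown symmetric matrices and convex functions accessed by gradients or fixed-step proximal maps. The initial condition is a positive definite quadratic form. The error is a weighted squared distance to a solution, plus optional Bregman terms of the individual functions. For deterministic methods in unrestricted dimension, we prove that an error reached on quadratic instances in $N$ rounds of oracle calls is reached on all convex instances, up to a factor four, in $8(N+1)$ rounds. When $p$ groups of oracles have separate budgets and a prescribed order of calls, the budgets grow by a factor $O(p)$, and this order is optimal. For positive definite distance criteria, the optimal linear rate on convex instances is at most the square root of the optimal rate on quadratics, and this exponent is sharp.

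*Keywords:* Performance estimation, First-order methods, Quadratic functions, Oracle complexity, Linear matrix inequalities

## 1. INTRODUCTION

The *Performance Estimation Problem* (PEP) of Drori and Teboulle (2014) and Taylor et al. (2017) turns the worst-case analysis of a first-order method into a semidefinite program. Bousselmi et al. (2022, 2024) extended it to quadratic functions and to objectives such as $h(x)+g(Ax)$. They observed that the gradient method with step $1/L$ loses at most a factor $e$ between convex quadratic and smooth convex functions, and asked for a bound on this gap for arbitrary methods.

No such bound exists if the method is left unchanged, since the heavy-ball method tuned for quadratics may fail to converge (Lessard et al., 2016). We therefore ask whether the *guarantee* of a method on quadratics can always be obtained on convex functions by another method of comparable cost.

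The answer is known for particular structures, where matching upper and lower bounds were found separately. Examples are a single smooth function (Nemirovsky, 1992; Nesterov, 2004), decentralized optimization (Scaman et al., 2017) and bilinear saddle-point problems (Ouyang and Xu, 2021; Kovalev and Borodich, 2024). Exactly optimal methods are known for a single function (Kim and Fessler, 2016; Drori, 2017; Drori and Taylor, 2022; Taylor and Drori, 2023) and with an added proximable term (Upadhyaya et al., 2026). Design procedures were proposed by Drori and Taylor (2020) and Miller et al. (2026). We are not aware of a comparison of the two classes that is uniform over the structure.

In this work we give such a comparison, for deterministic methods and the problems of Section 2. Its constants do not depend on the condition numbers, on the linear relations, or on the number of oracles called together. Thus an analysis of the quadratic case alone, by any technique, settles the complexity of the convex case up to these constants. We also determine the limit of this principle: with $p$ separate budgets, quadratics can be easier by a factor of order $p$.

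## 2. PEP FORMULATION

For $z\in\mathbb R^{d\times m}$ and $P\in\mathbb S^m$ we write $P[z]=\operatorname{tr}(zPz^T)$. Norms of matrices are Frobenius norms. A matrix belongs to a subspace of $\mathbb R^d$ if all its columns do. The class of $L$-smooth $\mu$-strongly convex functions is $\mathcal F_{\mu,L}$.

**Definition 1.** A *convex block* is a map $F=\nabla\psi$ with $\psi\in\mathcal F_{0,1}$; it has width one. An *affine block* of width $k$ is a map $F(w)=Bw+\beta$ on $\mathbb R^{d\times k}$ with $0\preceq B\preceq I$. For $k=1$ it is the gradient of $\psi(w)=\frac12w^TBw+\beta^Tw$.

**Definition 2.** A *problem* $\mathcal P$ specifies the types and widths $k_i$ of $n$ blocks, matrices $C_i=(U_i\ V_i)\in\mathbb R^{m\times2k_i}$, matrices $P\succ0$ and $K\succeq0$ in $\mathbb S^m$, and weights $\theta_i\ge0$, with $\theta_i=0$ if $k_i>1$. An *instance* consists of a dimension $d$, blocks $F_i$ and a solution $z^*\in\mathbb R^{d\times m}$ such that

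$$v_i^*=F_i(w_i^*)\quad\forall i,\qquad P[z^*]\le1,$$

where $\xi_i^*=(u_i^*,v_i^*)=z^*C_i$ and $w_i^*=u_i^*+v_i^*$. The *error* of an output $(\hat z,(\hat w_i)_i)$ is

$$K[\hat z-z^*]+\sum_i\theta_i\Delta_i(\hat w_i),\qquad \Delta_i(w)=\psi_i(w)-\psi_i(w_i^*)-\langle v_i^*,w-w_i^*\rangle .$$

The *quadratic restriction* $\mathcal P^Q$ is obtained by declaring every block affine.

For $f\in\mathcal F_{\mu,L}$ with $\mu<L$, the relation $g^*=\nabla f(x^*)$ is a convex block with

$$\psi=\frac{f-\frac\mu2\|\cdot\|^2}{L-\mu},\qquad u^*=\frac{Lx^*-g^*}{L-\mu},\qquad v^*=\frac{g^*-\mu x^*}{L-\mu}.$$

When $\mu=0$ and $g^*=0$, the weight $\theta=L$ gives the criterion $f(\hat w)-f^*$. The same normalization turns a symmetric matrix with spectrum in $[\mu,L]$ into an affine block. An inclusion $v^*\in\partial\phi(u^*)$, with access to $\operatorname{prox}_\phi$, is a convex block in which $\psi$ is the Moreau envelope of $\phi$.

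For example, minimizing $h(x)+\beta_2^Tx+g(Ax+\beta_1)$ with $A$ symmetric amounts to finding $z^*=(x^*,y^*,s^*,r^*)$ with

$$\nabla h(x^*)=-r^*,\quad \nabla g(y^*)=s^*,\quad (y^*,r^*)=A(x^*,s^*)+(\beta_1,\beta_2).\tag{1}$$

This problem has two convex blocks and one affine block of width two.

A *schedule* is a sequence $\mathcal S=(I_1,\dots,I_T)$ of sets of blocks in which every block occurs. At step $t$, a method chooses a point for each $i\in I_t$ and receives the value of $F_i$ there, as well as that of $\psi_i$ if $k_i=1$. Its queries and its output are arbitrary deterministic functions of earlier answers. It is a *fixed-step* method if they are linear combinations of the observed values of the $F_i$ with prescribed coefficients. We study

$$\mathcal R(\mathcal P,\mathcal S)=\inf_{\text{methods}}\ \sup_{\text{instances}}\ \text{error}.\tag{PEP}$$

## 3. PROBLEM STATEMENT

Clearly $\mathcal R(\mathcal P^Q,\mathcal S)\le\mathcal R(\mathcal P,\mathcal S)$. Our main result is a converse. Let $\chi=1$ if all $\theta_i$ vanish, and $\chi=2$ otherwise.

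**Theorem 1.** Partition the blocks of a problem $\mathcal P$ into $p$ groups. Let $\mathcal S$ be a schedule in which each step calls one group, group $j$ being called $N_j$ times. For $\tau>0$ put

$$M_j=\big((1+\tau)p+1\big)(N_j+1),\qquad\text{or }M_1=(1+\tau)(N_1+1)\text{ if }p=1.$$

There is a schedule $\mathcal S'$ that calls each affine block of group $j$ at most $M_j$ times and each convex block of group $j$ at most $4M_j$ times, such that

$$\mathcal R(\mathcal P,\mathcal S')\le\chi\Big(1+\frac1\tau\Big)\mathcal R(\mathcal P^Q,\mathcal S).$$

This remains true if the left-hand side is restricted to fixed-step methods.

The case $p=\tau=1$ gives the $8(N+1)$ rounds of the abstract. For (1) with a distance criterion, suppose that error $\varepsilon$ is attainable for quadratic $h$ and $g$ with $N_h$, $N_g$ and $N_A$ calls in a prescribed order. Then the minimax error for general $h$ and $g$ is at most $2\varepsilon$ with $28(N_h+1)$, $28(N_g+1)$ and $7(N_A+1)$ calls.

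A method that chooses the order of its calls adaptively is covered with $pN_j$ in place of $N_j$. Indeed, call group $j$ at the multiples of $1/N_j$ in $(0,p]$. Each request to group $j$ then waits at most $1/N_j$, so all requests are served.

For linear rates we obtain the best constant. Let $\mathcal S_N$ consist of $N$ steps, each calling every block.

**Theorem 2.** Suppose that $K\succ0$ and that all $\theta_i$ vanish. Let

$$\rho^Q=\liminf_N\mathcal R(\mathcal P^Q,\mathcal S_N)^{1/N},\qquad \rho=\limsup_N\mathcal R(\mathcal P,\mathcal S_N)^{1/N}.$$

Then $\rho^Q\le\rho\le(\rho^Q)^{1/2}$. No exponent larger than $1/2$ is valid for all such problems.

**Theorem 3.** For all integers $p,N\ge1$ and all $\eta>0$, there is a problem with $p$ groups of five convex blocks and all $\theta_i=0$ with the following properties.

1. Some schedule $\mathcal S$ calling each group $N+2$ times has $\mathcal R(\mathcal P^Q,\mathcal S)\le1$.
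2. Every schedule $\mathcal S'$ calling each block at most $M$ times has

$$\mathcal R(\mathcal P,\mathcal S')\ge\frac1{1+\eta}\Big(1+\frac{pN}{8M+9}\Big).$$

An error ratio $1+1/\tau$ on all these problems therefore requires $8M+9\ge\tau pN$. For $\tau\ge1$, the growth of the budgets in Theorem 1 has the optimal order in both $p$ and $\tau$.

## 4. INTERPOLATION CONDITIONS AND CERTIFICATES

For $\Lambda\in\mathbb R^{k\times k}$, written $\lambda$ when $k=1$, put

$$\Omega(\Lambda)=\frac12\begin{pmatrix}0&\Lambda\\ \Lambda^T&0\end{pmatrix},\qquad E_\pm=\begin{pmatrix}I\\ \pm I\end{pmatrix},\qquad \operatorname{sym}\Lambda=\frac{\Lambda+\Lambda^T}2=-E_-^T\Omega(\Lambda)E_- .$$

A *graph point* of a block is a pair $(u,v)$ with $v=F(u+v)$. For an affine block, the difference of two graph points has the form $(u,v)=((I-B)w,Bw)$, so $u^Tv$ is symmetric and positive semidefinite. These are the interpolation conditions of Bousselmi et al. (2022) in our normalization. They give $\Omega(\Lambda)[(u,v)]\ge0$ whenever $\operatorname{sym}\Lambda\succeq0$. We describe a method by the evolution of the multiplier $\Lambda$.

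**Definition 3.** A triple $(\Lambda,\Lambda',Z)$ with $Z\in\mathbb S^{2k}$ is an *affine move* if

$$Z\succeq\Omega(\Lambda),\qquad Z\succeq\Omega(\Lambda'),\qquad E_-^TZE_-\preceq0 .$$

For $k=1$, the triple $(\lambda,\lambda',Z)$ is a *convex move* if $\lambda\ge0$ and some $\ell=(a,b)^T$ with $a,b\ge0$ satisfies

$$4ab=\lambda'-\lambda,\qquad 4\max(a,b)^2\le\lambda',\qquad Z\succeq\Omega(\lambda)+\ell\ell^T .$$

Affine moves form a convex cone, and their multipliers have positive semidefinite symmetric parts. A convex move also satisfies $Z\succeq\Omega(\lambda')$, because $\ell\ell^T\succeq\Omega(4ab)$.

For a family $Z=(Z_i)$ we write $\mathcal A(Z)=\sum_iC_iZ_iC_i^T$.

**Definition 4.** A *path* for $(\mathcal P,\mathcal S)$ consists of matrices $\Lambda_{i,t}$ and $Z_{i,t}$, with $\Lambda_{i,0}=0$, such that for $1\le t\le T$:

- if $i\in I_t$, then $(\Lambda_{i,t-1},\Lambda_{i,t},Z_{i,t})$ is a move of the type of block $i$;
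- if $i\notin I_t$, then $\Lambda_{i,t}=\Lambda_{i,t-1}$ and $Z_{i,t}=\Omega(\Lambda_{i,t})$;
- $\mathcal A(Z_t)\preceq P$.

Put $P_t=P-\mathcal A(\Omega(\Lambda_t))\succeq0$. The path has *level* $\sigma>0$ if

$$P_T\succeq\sigma\Big(K+\frac12\sum_i\theta_iV_iV_i^T\Big),\qquad \lambda_{i,T}\ge\sigma\theta_i\ \text{ whenever }\theta_i>0 .$$

We will show that paths give methods, and that the absence of paths for $\mathcal P^Q$ gives hard quadratic instances. We begin with a factorization.

**Lemma 1.** For every affine move there are $k\times k$ matrices $a,b$ and an orthogonal $O$ such that $\ell=\binom ab$ and $\ell'=\binom a{bO}$ satisfy

$$Z\succeq\Omega(\Lambda)+\ell\ell^T=\Omega(\Lambda')+\ell'\ell'^T.\tag{2}$$

If $k=1$ and $\lambda'>\lambda$, we may take $a,b>0$, and then

$$4ab=\lambda'-\lambda,\qquad(a-b)^2\le\lambda,\qquad(a+b)^2\le\lambda'.\tag{3}$$

*Proof.* The positive semidefinite matrices $Z-\Omega(\Lambda)$ and $Z-\Omega(\Lambda')$ can be diagonalized by a common congruence. Subtract from both the entrywise minimum of their diagonal forms. The ranks of the remainders are the numbers of positive and of negative eigenvalues of $\Omega(\Lambda'-\Lambda)$, hence at most $k$.

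Factor the remainders as $\ell\ell^T$ and $\ell'\ell'^T$. Their diagonal blocks agree, so each half of $\ell'$ is the corresponding half of $\ell$ times an orthogonal matrix. Multiplying $\ell'$ on the right by an orthogonal matrix gives (2). If $k=1$ and $\lambda'>\lambda$, then $O=-1$, and (3) follows from (2) and $E_-^TZE_-\le0$. ∎

### 4.1 From paths to methods

The method below maintains a quadratic function, in the manner of the estimate sequences of Nesterov (2004). Its treatment of a convex block is a form of momentum, close to Lan and Zhou (2018) and Taylor and Drori (2023). Its treatment of an affine block resembles the Chebyshev recurrence as it is used in qubitization (Low and Chuang, 2019).

**Proposition 1.** A path of level $\sigma$ for $(\mathcal P,\mathcal S)$ yields a fixed-step method with error at most $1/\sigma$.

*Proof.* Fix an instance. For a block of width one, $\psi$ is the Moreau envelope of a closed convex function $\phi$, and the graph points are the pairs with $v\in\partial\phi(u)$ (Moreau, 1965). With $\phi^c$ the conjugate of $\phi$, let

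$$\Phi(u)=\phi(u)-\phi(u^*)-\langle v^*,u-u^*\rangle,\qquad \Phi^c(v)=\phi^c(v)-\phi^c(v^*)-\langle u^*,v-v^*\rangle .$$

These functions are convex and nonnegative. At graph points, $\Phi(u)+\Phi^c(v)=\langle u-u^*,v-v^*\rangle$.

Each block stores a pair $\bar\xi=(\bar u,\bar v)$, which for an affine block is a graph point. We associate with it the number

$$W=\Omega(\Lambda)[\bar\xi-\xi^*]\ \text{ (affine block)},\qquad W=\lambda\big(\Phi(\bar u)+\Phi^c(\bar v)\big)\ \text{ (convex block)},$$

with $W=0$ when the multiplier is zero. Always $W\ge0$, and $W\ge\lambda\Phi(\bar u)$ if $k=1$.

We claim that, given a move and any pair $\hat\xi=(\hat u,\hat v)$, one call produces a new stored pair, with number $W'$, and a quadratic function $q$ with quadratic part $\Omega(\Lambda'-\Lambda)$, such that

$$q(\xi)\le(Z-\Omega(\Lambda))[\xi-\hat\xi]\quad\forall\xi,\qquad W'\le W+q(\xi^*).\tag{4}$$

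*First call to an affine block.* Here $\Lambda=0$, so $Z\succeq0$ and $ZE_-=0$. Query $\hat u+\hat v$, store the resulting graph point $\bar\xi$, and take $q(\xi)=\Omega(\Lambda')[\xi-\bar\xi]$. Since $\bar\xi-\hat\xi$ has the form $eE_-^T$, we have $Z[\xi-\bar\xi]=Z[\xi-\hat\xi]$. This gives (4).

*Later calls to an affine block.* With the notation of Lemma 1, put $h=(\hat\xi-\bar\xi)\ell$ and $x=h(I-O)$. A query at $\bar u+\bar v+x$ gives $Bx$. Let

$$q(\xi)=\|(\xi-\bar\xi)\ell-h\|^2-\|(\xi-\bar\xi)\ell'-h+Bx\|^2 .$$

The first part of (4) follows from (2).

For the second part, write $\xi^*-\bar\xi=((I-B)w,Bw)$, and set $X=wa-h$, $X'=wb-h$, $c=a-bO$ and $|y|^2=\langle y,B(I-B)y\rangle$. Then

$$\begin{aligned}q(\xi^*)&=\|(I-B)X+BX'\|^2-\|(I-B)X+BX'O\|^2\\&=|X-X'O|^2-|X-X'|^2=|wc-x|^2-|w(a-b)|^2 .\end{aligned}$$

Let $S=\operatorname{sym}\Lambda$ and $S'=\operatorname{sym}\Lambda'$. Multiplying (2) by $E_-^T$ and $E_-$ gives $S-(a-b)(a-b)^T=S'-cc^T\succeq0$. As $W=|wS^{1/2}|^2$, we obtain

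$$W+q(\xi^*)=|wc-x|^2+|w(S'-cc^T)^{1/2}|^2\ge|(w-w')S'^{1/2}|^2 ,$$

because $w'=xc^TS'^\dagger$ minimizes this nonnegative quadratic function of $w$. Since $Bw'$ is known, we can store the graph point $\bar\xi+((I-B)w',Bw')$. The right-hand side is then $W'$.

*Calls to a convex block.* Let $\delta=\lambda'-\lambda$. If $\delta=0$, take $q=0$ and keep the stored pair. Otherwise we may assume $0<a\le b$, by exchanging the roles of $(u,\phi,a)$ and $(v,\phi^c,b)$. Put

$$\gamma=a/b,\qquad \nu=4b^2-\delta=\delta(1/\gamma-1)\in[0,\lambda].$$

Query $\gamma\hat u+\hat v+(1-\gamma)\bar u$ and let $(u,v)$ be the resulting graph point. If $\lambda=0$, then $\gamma=1$ and $\bar u$ is not used. The point $u^\circ=u+\frac\nu\delta(u-\bar u)$ satisfies $(u^\circ,v)\ell=\hat\xi\ell$. Hence

$$q(\xi):=\Omega(\delta)[\xi-(u^\circ,v)]\le\ell\ell^T[\xi-\hat\xi].$$

Since $v-v^*\in\partial\Phi(u)$,

$$\begin{aligned}q(\xi^*)&=\delta\langle u-u^*,v-v^*\rangle+\nu\langle u-\bar u,v-v^*\rangle\\&\ge(\delta+\nu)\Phi(u)-\nu\Phi(\bar u)+\delta\Phi^c(v).\end{aligned}$$

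By convexity, (4) holds for the new pair defined by $\lambda'\bar u'=(\lambda-\nu)\bar u+(\delta+\nu)u$ and $\lambda'\bar v'=\lambda\bar v+\delta v$. The claim is proved.

*The method.* Start from $\Psi_0(z)=P[z]$ and $z_0=0$. At step $t$, apply the claim to each $i\in I_t$ with $\hat\xi=z_{t-1}C_i$, and put

$$\Psi_t(z)=\Psi_{t-1}(z)-\sum_{i\in I_t}q_i(zC_i).$$

The quadratic part of $\Psi_t$ is $P_t$. If $\Psi_{t-1}(z)\ge P_{t-1}[z-z_{t-1}]$ for all $z$, then (4) gives

$$\Psi_t(z)\ge(P-\mathcal A(Z_t))[z-z_{t-1}]\ge0 .$$

Thus $\Psi_t$ has a minimizer $z_t$ of least norm, and $\Psi_t(z)\ge P_t[z-z_t]$. This continues the induction. All points are computed linearly, with coefficients that depend only on the problem and the path.

Evaluating at $z^*$ and summing the second part of (4), we get

$$P_T[z_T-z^*]+\sum_iW_i\le P[z^*]\le1.\tag{5}$$

Output $\hat z=z_T$ and, when $\theta_i>0$, $\hat w_i=\bar u_i+z_TV_i$. From $\psi(\hat w)\le\phi(\bar u)+\frac12\|\hat w-\bar u\|^2$ and $\psi(w^*)=\phi(u^*)+\frac12\|v^*\|^2$ we obtain

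$$\Delta_i(\hat w_i)\le\Phi_i(\bar u_i)+\tfrac12\|(z_T-z^*)V_i\|^2 .$$

By the definition of the level, $\sigma$ times the error is at most the left-hand side of (5). ∎

### 4.2 From quadratic lower bounds to paths

Consider an instance on an orthogonal sum $H=D_1\oplus\dots\oplus D_{T+1}$, and let $H_t=D_1\oplus\dots\oplus D_t$, with $H_0=\{0\}$. We call it a *chain* for $\mathcal S$ if $F_i$ maps $H_{t-1}$ into $H_t$ whenever $i\in I_t$. Its *hidden error* is the infimum of the error over outputs in $H_T$. The next lemma is the classical resisting-oracle argument (Nemirovsky, 1992).

**Lemma 2.** $\mathcal R(\mathcal P,\mathcal S)$ is at least the hidden error of any chain.

*Proof.* For an isometry $J:H\to\mathbb R^d$, the blocks $JF_i(J^T\cdot)$, the functions $\psi_i(J^T\cdot)$ and the solution $Jz^*$ form an instance. Given a method and a large $d$, choose $JD_t$ successively, orthogonal to the earlier images and to all queries of steps $1,\dots,t$. Choose $JD_{T+1}$ orthogonal to the output as well.

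A query $w$ of step $t$ then has $J^Tw\in H_{t-1}$. Its answer depends only on the restriction of $J$ to $H_t$, so the construction is consistent. Finally, $J^T$ maps the output into $H_T$ without increasing its error. ∎

Let $\mathcal S^+$ be $\mathcal S$ followed by one step that calls every block.

**Proposition 2.** Let $\sigma^*$ be the supremum of the levels of paths for $(\mathcal P^Q,\mathcal S^+)$. If $\sigma^*<\infty$, then $\mathcal P^Q$ has a chain for $\mathcal S$ with hidden error at least $1/(\chi\sigma^*)$. In all cases, $\mathcal R(\mathcal P^Q,\mathcal S)\ge1/(\chi\sigma^*)$.

*Proof. Step 1: a semidefinite program.* Maximize $\sigma\in\mathbb R$ over paths for $(\mathcal P^Q,\mathcal S)$ and matrices $Z_{i,T+1}\succeq\Omega(\Lambda_{i,T})$ with $E_-^TZ_{i,T+1}E_-\preceq0$, subject to

$$\mathcal A(Z_{T+1})+\sigma K\preceq P,\qquad (Z_{i,T+1})_{22}\ge\sigma\theta_i/2\ \text{ whenever }\theta_i>0.\tag{6}$$

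Its value $\hat\sigma$ is positive: take the zero path, $Z_{i,T+1}=\frac12\sigma\theta_iE_+E_+^T$ and a small $\sigma$.

A feasible point with $\sigma>0$ extends to a path on $\mathcal S^+$. If $\theta_i=0$, keep the multiplier unchanged. If $\theta_i>0$, write $Z=Z_{i,T+1}$ and take $\lambda_{i,T+1}=2Z_{12}$. Then

$$Z-\Omega(\lambda_{i,T+1})=\operatorname{diag}(Z_{11},Z_{22})\succeq0,\qquad \lambda_{i,T+1}\ge Z_{11}+Z_{22}\ge\sigma\theta_i/2 .$$

By (6) this path has level $\sigma/\chi$. Hence $\hat\sigma\le\chi\sigma^*$, which we may assume finite.

We dualize (6) and the constraints $\mathcal A(Z_t)\preceq P$. They hold strictly when all matrices vanish and $\sigma=-1$. The remaining constraints define a product of convex cones, one for each block. After division by $\hat\sigma$, the optimal dual variables $G_t\succeq0$ and $\pi_i\ge0$ satisfy

$$\sum_{t=1}^{T+1}\langle P,G_t\rangle\le1,\qquad \langle K,G_{T+1}\rangle+\frac12\sum_i\theta_i\pi_i=\frac1{\hat\sigma},\tag{7}$$

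where $\pi_i=0$ if $\theta_i=0$. Moreover, on the cone of block $i$,

$$\sum_{t=1}^{T+1}\langle C_i^TG_tC_i,Z_{i,t}\rangle\ge\pi_i(Z_{i,T+1})_{22}.\tag{8}$$

Take $D_t=\mathbb R^m$, and let $z^*$ have component $G_t^{1/2}$ in $D_t$. Then $P[z^*]\le1$, and $K[\hat z-z^*]\ge\langle K,G_{T+1}\rangle$ for $\hat z\in H_T$. By (7), it remains to construct each block with the chain property and, when $\theta_i>0$, with $\Delta_i\ge\pi_i/2$ on $H_T$.

*Step 2: splitting the Gram matrices.* Fix a block and drop its index. Let $\xi^{(t)}$ be the component of $\xi^*$ in $D_t$, with Gram matrix $\Gamma_t=C^TG_tC$. Let $t_1<\dots<t_N$ be the steps that call the block, and let $t_{N+1}=T+1$.

Restrict (8) to $Z_{t_1}=E_+\zeta E_+^T$ with $\zeta$ symmetric. The constraints reduce to $Z_{t_j}\succeq\Omega(\Lambda_{t_j})$ for $j\le N$, and to $Z_{t_j}\succeq\Omega(\Lambda_{t_{j-1}})$ and $E_-^TZ_{t_j}E_-\preceq0$ for $j\ge2$. Indeed, the first of these implies $\zeta\succeq0$. They hold strictly for $\Lambda_{t_j}=\zeta=I$ and $Z_{t_j}=\Omega(I)+\frac14I$, $j\ge2$.

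The conic Farkas lemma therefore gives positive semidefinite multipliers $\Gamma_j^+$, $\Gamma_j^-$ and $\Xi_j$ for these three families. Put $\Gamma_{N+1}^+=\operatorname{diag}(0,\pi)$, or zero if $\theta=0$. Comparing the coefficients of $\zeta$ and $Z_{t_j}$ gives

$$E_+^T\Gamma_{t_1}E_+=E_+^T\Gamma_1^+E_+,\qquad \Gamma_{t_j}+E_-\Xi_jE_-^T=\Gamma_j^-+\Gamma_j^+\quad(j\ge2).\tag{9}$$

Comparing those of $\Lambda_{t_j}$ shows that, for $j\le N$, the matrix

$$\Gamma_j^++\sum_{t_j<t<t_{j+1}}\Gamma_t+\Gamma_{j+1}^-\tag{10}$$

has zero off-diagonal blocks.

*Step 3: the operator.* Enlarge each $D_{t_j}$ to a space $\tilde D_j$ by adding sufficiently many new orthogonal directions. We use the fact that two families of vectors with the same Gram matrix differ by an isometry.

For $j\ge2$, replace $\xi^{(t_j)}$ by $\xi^{(t_j)}+e_jE_-^T$, where $e_j$ lies in the new directions and has Gram matrix $\Xi_j$. By (9), there is an orthogonal splitting $\tilde D_j=D_j^-\oplus D_j^+$ in which the two components of this matrix have Gram matrices $\Gamma_j^-$ and $\Gamma_j^+$.

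For $j=1$, (9) allows us to replace $\xi^{(t_1)}$ by a matrix in $D_1^+:=\tilde D_1$ with Gram matrix $\Gamma_1^+$ and with the same product with $E_+$.

These replacements turn $\xi^*$ into a pair $(\tilde u,\tilde v)$ with $\tilde u+\tilde v=w^*$. Consider the mutually orthogonal spaces

$$L_j=D_j^+\oplus\bigoplus_{t_j<t<t_{j+1}}D_t\oplus D_{j+1}^-\quad(j\le N),\qquad L_{N+1}=D_{N+1}^+ .$$

By (10) and the choice of $\Gamma^+_{N+1}$, the components of $\tilde u$ and $\tilde v$ in each $L_j$ have orthogonal column spaces. Let $\tilde B$ be the orthogonal projection onto the span of the columns of all these components of $\tilde v$. Then $\tilde Bw^*$ and $\tilde v$ agree on every $L_j$.

Let $B$ be the compression of $\tilde B$ to $H$, so that $0\preceq B\preceq I$. The offset $\beta=v^*-Bw^*$ belongs to $H_{t_1}$, and $F(w)=Bw+\beta$ satisfies $F(w^*)=v^*$.

The space $H_{t_1-1}\oplus L_1\oplus\dots\oplus L_{j-1}$ contains $H_{t_j-1}$, is invariant under $\tilde B$, and projects into $H_{t_j}$. This is the chain property. Finally, if $\theta>0$, every $\hat w\in H_T$ is orthogonal to $L_{N+1}$, whence $2\Delta(\hat w)=\|\tilde B(\hat w-w^*)\|^2\ge\pi$. Lemma 2 gives the last assertion. ∎

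## 5. RELATION BETWEEN THE CERTIFICATES OF $\mathcal P^Q$ AND $\mathcal P$

Affine moves have two advantages over convex moves: they can decrease a multiplier, and they can increase it faster. We remove the first by integrating the path over time. A similar summation over the history of an algorithm appears in quantum query complexity (Belovs and Yolcu, 2023). The second costs a factor four.

**Lemma 3.** Let $(\lambda,\lambda',Z)$ be an affine move with $\lambda'\ge\lambda$. There are $\lambda=\lambda^{(0)}\le\dots\le\lambda^{(4)}=\lambda'$ such that each $(\lambda^{(l-1)},\lambda^{(l)},Z)$ is a convex move.

*Proof.* We may assume $\delta=\lambda'-\lambda>0$ and, by symmetry, $a\le b$ in Lemma 1. If $\lambda=0$, then $a=b$ and the move is already convex; complete it by three moves with $\ell=0$.

Otherwise put $\gamma=a/b$. By (3),

$$\frac\lambda{\lambda'}=\frac{\lambda}{\lambda+4ab}\ge\Big(\frac{1-\gamma}{1+\gamma}\Big)^2\ge(1-\gamma)^4 .$$

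Take the $\lambda^{(l)}$ in geometric progression. Their increments satisfy $\delta_l\le\gamma\lambda^{(l)}$. Hence $(a_l,b_l)^T=\sqrt{\delta_l/\delta}\,\ell$ has $4a_lb_l=\delta_l$ and $4b_l^2=\delta_l/\gamma\le\lambda^{(l)}$. Since $\Omega(\delta)\preceq\ell\ell^T$,

$$\Omega(\lambda^{(l-1)})+\frac{\delta_l}\delta\ell\ell^T\preceq\Omega(\lambda)+\ell\ell^T\preceq Z .\qquad∎$$

**Proof of Theorem 1.** Take a path of level $\sigma$ for $(\mathcal P^Q,\mathcal S^+)$. Perform its last step one group at a time. This gives a path again, because each $Z_{i,T+1}$ dominates both $\Omega(\Lambda_{i,T})$ and $\Omega(\Lambda_{i,T+1})$. Group $j$ now has $n_j=N_j+1$ steps.

*Integration.* Assign consecutive time intervals to the steps, of length $1/n_j$ for a step of group $j$. They fill $[0,p]$. On the interval of step $t$, set $\Lambda_i(s)=\Lambda_{i,t-1}$ and $Z_i(s)=Z_{i,t}$. On $[p,\Theta]$, where $\Theta=(1+\tau)p$, let $\Lambda_i(s)$ be the final multiplier and $Z_i(s)=\Omega(\Lambda_i(s))$. Define

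$$\bar\Lambda_i(s)=\frac1\Theta\int_0^s\Lambda_i,\qquad \bar Z_i(s)=\frac1\Theta\int_0^sZ_i .$$

Integrating the constraints of the path gives

$$\mathcal A(\bar Z(s))\preceq P,\qquad E_-^T\bar Z_i(s)E_-\preceq0,\qquad \bar Z_i(s)\succeq\Omega(\bar\Lambda_i(s)).\tag{11}$$

*Cells.* Let $s_1<\dots<s_{n_j}$ be the right endpoints of the intervals of group $j$. For the blocks of this group, $\bar\Lambda_i=0$ on $[0,s_1]$. Cut each of $[s_1,s_2],\dots,[s_{n_j},\Theta]$ into the least number of closed *cells* of length at most $1/n_j$. There are at most $n_j\Theta+n_j$ cells. If $p=1$, there are $n_1-1+\lceil\tau n_1\rceil$. In both cases their number is at most $M_j$.

We claim that if $i$ belongs to group $j$ and $s\le s'$ lie in one cell of that group, then

$$\bar Z_i(s)\succeq\Omega(\bar\Lambda_i(s')).\tag{12}$$

In the interior of the cell, $\Lambda_i(\cdot)$ is a constant $\Lambda$. This constant is the sum of the increments $\Lambda_{i,t}-\Lambda_{i,t-1}$ over the steps $t$ of group $j$ completed when the cell begins. For each such step, $Y_t=Z_{i,t}-\Omega(\Lambda_{i,t-1})$ dominates both $0$ and $\Omega(\Lambda_{i,t}-\Lambda_{i,t-1})$. Summing over these steps,

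$$(s'-s)\,\Omega(\Lambda)\preceq\frac1{n_j}\sum_tY_t\preceq\int_0^s\big(Z_i-\Omega(\Lambda_i)\big),$$

where the last integrand is positive semidefinite. This is (12).

*The new path.* Process the cells of all groups in the order of their left endpoints, breaking ties arbitrarily. For a cell $[s,s']$ of group $j$, let each block of that group make the move

$$(\bar\Lambda_i(s),\bar\Lambda_i(s'),\bar Z_i(s)).$$

It is an affine move by (11) and (12).

At that moment, the multiplier of any other block is $\bar\Lambda_i(s'')$, where either $s''=s$ or $s''$ is the right endpoint of a cell containing $s$. In both cases $\Omega(\bar\Lambda_i(s''))\preceq\bar Z_i(s)$. The coupling constraint therefore follows from (11).

Scalar multipliers are nonnegative, so their integrals are nondecreasing. Lemma 3 thus replaces the move of each convex block by four convex moves with the same matrix $\bar Z_i(s)$. The affine blocks of the group are called in the first of these four steps only, and by (12) the coupling constraint continues to hold. We obtain a path for $\mathcal P$ on a schedule $\mathcal S'$ with the stated budgets. This schedule does not depend on the original path.

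*The level.* The final matrix of the new path is the average of $P-\mathcal A(\Omega(\Lambda(s)))\succeq0$ over $[0,\Theta]$. Its final scalar multipliers are the averages of $\lambda_i(s)\ge0$. On a fraction $\tau/(1+\tau)$ of this interval, these quantities equal the final values of the original path. The new path therefore has level $\sigma\tau/(1+\tau)$.

Let $\sigma$ tend to $\sigma^*$ and apply Propositions 1 and 2. ∎

**Proof of Theorem 2.** The inequalities $\rho^Q\le\rho\le1$ are immediate. It suffices to prove $\rho\le r$ for every $r\in(0,1)$ with $r^2>\rho^Q$.

*A stationary move.* By Proposition 2 and $K\succ0$, there are $N$ and a path for $(\mathcal P^Q,\mathcal S_N)$ whose level satisfies $r^{2N}\sigma K\succeq2P$. For $t>N$ set $\Lambda_t=\Lambda_N$ and $Z_t=\Omega(\Lambda_N)$, so that $\mathcal A(Z_t)\preceq P-\sigma K$. Define, block by block,

$$(\hat\Lambda,\hat Z)=(1-r^2)\sum_{t\ge1}r^{2(t-1)}(\Lambda_t,Z_t).$$

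As $\Lambda_0=0$, the triple $(r^2\hat\Lambda,\hat\Lambda,\hat Z)$ is an affine move. Moreover,

$$\mathcal A(\hat Z)\preceq P-r^{2N}\sigma K\preceq-P .$$

Adding a small multiple of the affine move $\big(r^2I,\ I,\ r^2\Omega(I)+\frac{1-r^2}4E_+E_+^T\big)$, we may assume $\operatorname{sym}\hat\Lambda\succ0$ and $\mathcal A(\hat Z)\prec0$.

*Halving its speed.* The matrix $X=\hat Z-\frac{1+r^2}2\Omega(\hat\Lambda)$ dominates $\pm\frac{1-r^2}2\Omega(\hat\Lambda)$, hence also $0$ and $\pm\frac{1-r}2\Omega(\hat\Lambda)$. Therefore

$$Z':=\frac{1+r}{1+r^2}\hat Z\succeq\frac{1+r}2\Omega(\hat\Lambda)+X,\tag{13}$$

and $(r\hat\Lambda,\hat\Lambda,Z')$ is an affine move with $\mathcal A(Z')\prec0$.

For $k=1$ it is also a convex move. Apply Lemma 1 to $(r^2\hat\lambda,\hat\lambda,\hat Z)$, and assume $a\le b$ by symmetry. By (2) and (3),

$$X\succeq\operatorname{diag}(a^2,b^2),\quad 4ab=(1-r^2)\hat\lambda,\quad 2a\le\hat\lambda^{1/2},\quad 2b\le(1+r)\hat\lambda^{1/2}.$$

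With $b'=b/(1+r)$ we get $4ab'=(1-r)\hat\lambda$ and $4\max(a,b')^2\le\hat\lambda$. By (13),

$$Z'\succeq\frac{1+r}2\Omega(\hat\lambda)+\operatorname{diag}(a^2,b'^2)=\Omega(r\hat\lambda)+\binom a{b'}\binom a{b'}^T ,$$

as required.

*The path.* The form $\Omega(\hat\Lambda)$ is negative definite on the kernel of $E_+^T$. Hence $\Omega(\hat\Lambda)\preceq cE_+E_+^T$ for a large $c$. For small $\eta>0$, the moves $(0,\eta\hat\Lambda,\eta cE_+E_+^T)$ form a valid first step, since $P\succ0$; for convex blocks take $a=b$.

Continue with multiples of $(r\hat\Lambda,\hat\Lambda,Z')$, so that $\Lambda_t=\eta r^{1-t}\hat\Lambda$. Then $P_t\succeq-\eta r^{1-t}\mathcal A(\hat Z)$. Proposition 1 gives $\mathcal R(\mathcal P,\mathcal S_t)=O(r^t)$.

*Sharpness.* Consider the minimization of one $f\in\mathcal F_{\mu,L}$, with the squared distance as criterion, and put $\varepsilon=\sqrt{\mu/L}$. The Chebyshev method gives $\rho^Q\le\big(\frac{1-\varepsilon}{1+\varepsilon}\big)^2$. The lower bound of Drori and Taylor (2022, Corollary 4) for deterministic first-order methods gives $\rho\ge(1-\varepsilon)^2$. As $\varepsilon\to0$, the ratio $\log(1-\varepsilon)/\log\frac{1-\varepsilon}{1+\varepsilon}$ tends to $1/2$. ∎

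## 6. ANALYSIS OF A PROBLEM WITH A LARGE GAP

In the following system of inclusions, $p$ subproblems depend on a common unknown $r$. A symmetric linear map can transfer information from $r$ to one subproblem and then back. A nonlinear gradient need not allow the return.

**Proof of Theorem 3.** The unknowns are $r$ and $x_j,y_j,s_j$ for $1\le j\le p$. We write quadratic forms as polynomials in these unknowns:

$$P=r^2+\frac\eta p\sum_j(x_j^2+y_j^2+s_j^2),\qquad K=r^2+N\sum_js_j^2 .$$

Group $j$ has two *outer* blocks, whose pairs $(u,v)$ are

$$\tfrac12(r+x_j,\ r-x_j),\qquad\tfrac12(r+y_j,\ r-y_j),$$

and three *inner* blocks, whose pairs are

$$(x_j,\ y_j),\qquad(x_j+s_j,\ -y_j-s_j),\qquad(x_j-s_j,\ -y_j+s_j).$$

For the inner multipliers $(l,l/2,l/2)$, the three matrices $\Omega(\lambda)$ contribute $-ls_j^2$ to $\mathcal A$.

*Quadratic instances.* Treat the groups one after another, as follows. A block that is not mentioned makes the trivial move $(\lambda,\lambda,\Omega(\lambda))$.

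1. Both outer blocks make the move $(0,2,\frac12E_+E_+^T)$. They contribute $r^2$ to $\mathcal A(Z)$ during this step, and $r^2-\frac12(x_j^2+y_j^2)$ afterwards.
2. For $l=0,\dots,N-1$, the inner multipliers increase by $\delta=1,\frac12,\frac12$ respectively, with $Z=\Omega(\lambda)+\frac\delta4E_+E_+^T$. These blocks contribute $-ls_j^2+\frac12(x_j^2+y_j^2)$.
3. Both outer blocks make the move $(2,0,\frac12E_+E_+^T)$.

At every step $\mathcal A(Z)\preceq r^2\preceq P$. The final matrix is $P+N\sum_js_j^2\succeq K$, so the path has level one. Proposition 1 proves the first assertion.

*Convex instances.* Let $\mathcal S'$ have $T$ steps. Consider first the three inner blocks of one group alone, declared affine, with initial form $x^2+y^2+s^2$ and criterion $s^2$.

In a path for this subproblem, adding the diagonal entries of $\mathcal A(Z_t)\preceq I$ indexed by $x$ and $y$ gives $\sum_i\operatorname{tr}Z_{i,t}\le2$. Each trace is nonnegative. In an affine move, both $|Z_{12}-\lambda/2|$ and $|Z_{12}-\lambda'/2|$ are at most $\frac12\operatorname{tr}Z$. Thus a call changes a multiplier by at most $4$.

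With the additional last step, each block is called at most $M+1$ times. The diagonal entry of the final matrix indexed by $s$ is $1+\lambda_2+\lambda_3$, so the level is at most $8M+9$. By Proposition 2, each group has a chain with

$$\|x_j\|^2+\|y_j\|^2+\|s_j\|^2\le1$$

and hidden error at least $1/(8M+9)$.

Take the orthogonal sum of these $p$ chains, layer by layer, with each inner block acting on its own summand. Add to the last layer a new unit vector $r$. Let $\Pi_t$ be the projection onto $H_t$. For the outer block with $(u^*,v^*)=\frac12(r+x_j,r-x_j)$, let $\psi$ be the Moreau envelope of

$$\phi(u)=\max_{0\le t\le T+1}\langle\Pi_tv^*,u\rangle .$$

For $t\le T$,

$$\langle v^*-\Pi_tv^*,u^*\rangle=\tfrac14\big(1-\|x_j-\Pi_tx_j\|^2\big)\ge0,$$

so $v^*\in\partial\phi(u^*)$. Also $\phi(\Pi_tu)\le\phi(u)$ for all $u$ and $t$. Hence $\operatorname{prox}_\phi$ and $\nabla\psi$ map each $H_t$ into itself. Treat the other outer block in the same way.

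All blocks now have the chain property, $P[z^*]\le1+\eta$, and every output in $H_T$ has error at least $1+pN/(8M+9)$. Replace $z^*$ by $cz^*$ and $F_i$ by $cF_i(\cdot/c)$, with $c=(1+\eta)^{-1/2}$. Lemma 2 gives the second assertion. ∎

## 7. CONCLUSION

For deterministic methods and the problems of Definition 2, quadratic instances determine the oracle complexity up to absolute constants when all oracles share one budget. With $p$ separate budgets and a prescribed order of calls, the largest gap has order $p$. For linear rates in a positive definite distance criterion, nonlinearity costs at most a factor two in the number of rounds, and this factor is sharp. The methods realizing these bounds are computed from the semidefinite program of Proposition 2, which involves only the quadratic class.

Our results do not cover randomized methods, proximal oracles with freely chosen step sizes, or semidefinite initial forms. They also do not cover the objective accuracy of a sum at one common point, since our Bregman terms are evaluated at separate outputs. Two further questions are whether the factor two holds at finite horizons, and whether the factor $p$ is necessary when the linear relations are the optimality conditions of a single minimization problem.
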